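\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{On possible tails of the maximum of a Gaussian field with given correlation and unique maximum point of variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:} The correlation function of a Gaussian field on a compact subset of $\R^d$ is fixed, locally stationary and regularly varying. The variance runs over all continuous functions with a unique maximum at a given interior point. We ask which functions of the level $u$ arise as tails of the maximum of the field. Up to bounded factors, they are the products of the tail for the homogeneous field and a completely monotone function of $u^2$ vanishing at infinity, subject only to being of at least the order of the normal tail. Such a product gives the exact asymptotics for every variance if and only if all indices of regular variation of the correlation equal two.

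\section{Introduction.}

Kobelkov and Piterbarg \cite{KP}, continuing \cite{KHP}, removed the assumption of power behavior of the variance from the study of Gaussian fields whose variance has a unique maximum point. That assumption goes back to \cite{PP}, \cite{book}, and was relaxed to regular variation in \cite{HDL}. In the \emph{stationary like case} of \cite{KP} the variance enters the tail of the maximum through a Laplace integral. In the \emph{transition} and \emph{Talagrand cases} it enters through a constant. New regimes produced by particular variances are still being found, see \cite{Novikov} and the survey \cite{DHR}. This leads to an inverse question: \emph{if the correlation is given and the variance is free, which tails are possible at all, and is a Laplace integral always enough to describe them?}

The closest results known to us leave the correlation free as well. Lifshits \cite{Lifshits} expressed the tail of the supremum of a bounded Gaussian function through the exponential moments of that supremum. Bobkov \cite{Bobkov} showed that Ehrhard's concavity property characterizes the laws of suprema of Gaussian processes, not necessarily centered. For a prescribed correlation the question seems to be new.

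Let $S\subset\R^d$ be a compact neighborhood of zero. Fix a centered a.s. continuous Gaussian field $X_0(t)$, $t\in S$, with unit variance and correlation function $r(s,t)$. We write $|t|$ for the maximum norm of a vector and $|A|$ for the volume of a set. Vectors are multiplied and divided coordinatewise. The following two conditions are assumed throughout.

\begin{condition}\label{C1}
There is a continuous correlation function $r(t)$ of a homogeneous field, with $r(t)<1$ for $t\ne0$, such that $1-r(s,t)\sim1-r(t-s)$ as $s,t\to0$, $s\neq t$.
\end{condition}

\begin{condition}\label{C2}
There are a continuous function $h$, positive outside zero, and a vector $q(u)=(q_1(u),\dots,q_d(u))$, with $q_i$ regularly varying of index $-2/\alpha_i$, $\alpha_i\in(0,2]$, such that, locally uniformly in $t$,
\[
h_u(t):=u^2\bigl(1-r(q(u)t)\bigr)\to h(t),\qquad u\to\infty .
\]
\end{condition}

\begin{remark}
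These are Conditions 3 and 4 of \cite{KP}, where the regular variation of $q_i$ is also derived. We state the first one for the correlation, as in \cite{PP}, \cite{KHP}. Its version for the covariance, read literally with $s\to t$, would force the variance to be constant near zero.
\end{remark}

Passing to equivalent functions, we take $q_i$ continuous and strictly decreasing. Put
\[
Q(u)=\prod_{i=1}^dq_i^{-1}(u),\qquad D=\sum_{i=1}^d\frac1{\alpha_i},\qquad \lambda^E=(\lambda^{1/\alpha_1},\dots,\lambda^{1/\alpha_d}).
\]
Then $Q(\sqrt\lambda u)\sim\lambda^DQ(u)$ and $h(\lambda^Et)=\lambda h(t)$. Fix $\gamma\in(0,\min\alpha_i)$. For large $u$,
\begin{equation}\label{potter}
h_u(t)\le C|t|^\gamma\ \text{ if }|t|\le1,\qquad h_u(t)\ge c|t|^\gamma\ \text{ if }|t|\ge1,\ q(u)t\in S-S .
\end{equation}
Indeed, if $z=q(u)t\neq0$ is small, define $v$ by $|z/q(v)|=1$. Then $h_u(t)\asymp(u/v)^2$, while $|t|$ lies between the least and the greatest of the ratios $q_i(v)/q_i(u)$. So Potter's bounds, \cite[Theorem 1.5.6]{BGT}, give (\ref{potter}). If $z$ is not small, then $h_u(t)\ge cu^2\geq c'|t|^\gamma$. In the limit the same bounds hold for $h$.

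Call a continuous function $\sigma$ on $S$ \emph{admissible} if $\sigma(0)=1$ and $0\le\sigma(t)<1$ for $t\ne0$. With $\Psi$ the standard normal tail, we study
\[
G_\sigma(u)=\frac{1}{\Psi(u)}\,\Prob\Bigl(\max_{t\in S}\sigma(t)X_0(t)>u\Bigr)\ge1,\qquad u\to\infty .
\]
As in \cite{KP}, let $f=(1-\sigma^2)/2$ and $L_f(\lambda)=\int_Se^{-\lambda f(t)}dt$. The formula of the stationary like case is
\begin{equation}\label{statlike}
G_\sigma(u)\sim H\,Q(u)L_f(u^2),
\end{equation}
where $H$ is the Pickands constant of $h$. The function $L_f$ belongs to the class $\mathcal L$ of completely monotone functions on $(0,\infty)$ which tend to zero at infinity. By Bernstein's theorem these are the Laplace transforms of positive measures on $(0,\infty)$.

Our answer, collected in Theorem \ref{main}, is as follows. For every admissible $\sigma$, formula (\ref{statlike}) gives the right \emph{order} once $f$ is replaced by the infimal convolution
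\begin{equation}\label{envelope}
\hat f(x)=\min_{t\in S}\bigl(f(t)+1-r(x-t)\bigr),\qquad x\in S .
\end{equation}
Conversely, every function $Q(u)L(u^2)$, $L\in\mathcal L$, which is bounded away from zero at infinity is the order of some $G_\sigma$. If it tends to infinity, it is even equivalent to some $G_\sigma$.

For \emph{exact} asymptotics there is a dichotomy. If all $\alpha_i=2$, then (\ref{statlike}) with $\hat f$ is exact for every $\sigma$. If some $\alpha_i<2$, there are variances for which $G_\sigma/Q$ is equivalent to no Laplace transform in $u^2$ at all. This last statement is the main point of the paper. The obstruction comes from the double sum: joint excursions over two distant sets are exponentially rare, but for a rough field they are still too frequent to be compatible with a positive representing measure.

\section{The limit field}

Let $\chi_\lambda$, $\lambda>0$, be the continuous Gaussian field on $\R^d$ with
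\[
\chi_\lambda(0)=0,\quad \E\chi_\lambda(t)=-\lambda h(t),\quad \var(\chi_\lambda(t)-\chi_\lambda(s))=2\lambda h(t-s).
\]
A \emph{profile} is a function $g$ which is real and continuous on a compact set and equals $+\infty$ outside it. The restriction $g|_T$ to a closed set $T$ is again extended by $+\infty$. Define
\[
W_\lambda(g)=\E\exp\max_t\bigl(\chi_\lambda(t)-\lambda g(t)\bigr).
\]
Let $\mu_\lambda$ be the image of the measure $e^{-y}dy\otimes\Prob$, $y\in\R$, under $Y=y+\chi_\lambda$. Then
\[
W_\lambda(g)=\mu_\lambda\bigl(Y(t)>\lambda g(t)\text{ for some }t\bigr).
\]
The measure $\mu_\lambda$ is shift invariant, by the Cameron--Martin formula; see \cite{KSH}. Thus for every $s$ the value $Y(s)$ has density $e^{-y}$, and, given this value, $Y(s+\cdot)-Y(s)$ is distributed as $\chi_\lambda$.

We omit the index $\lambda=1$. The pair $(q(u/\sqrt\lambda),\lambda h)$ also satisfies Condition \ref{C2}. Hence the estimates of this section hold for each fixed $\lambda$, with constants depending on $\lambda$.

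The first lemma contains the two standard ingredients of the Double Sum Method, see \cite{book}, \cite{DHLu}, \cite[Section 2]{DHR}. We recall the proof because uniformity in the profile is needed. Write $\Delta_k=k+[0,1]^d$, $k\in\Z^d$.

\begin{lemma}\label{local}
The following holds uniformly in $v\in[u,u+1]$.

(a) Let $T\ni0$ be a cube. As $u\to\infty$ and $z\to0$, uniformly over profiles $g=g|_T$ with $\min g=0$,
\[
\Prob\bigl(X_0(z+q(u)t)>v+g(t)/v\text{ for some }t\in T\bigr)\sim W(g)\Psi(v).
\]

(b) There is $\varepsilon>0$ such that, for large $u$ and $q(u)(\Delta_k\cup\Delta_l)\subset[-\varepsilon,\varepsilon]^d$,
\[
\Prob\Bigl(\max_{q(u)\Delta_k}X_0>v,\ \max_{q(u)\Delta_l}X_0>v\Bigr)\le C\Psi(v)e^{-c|k-l|^\gamma}.
\]
\end{lemma}

\textbf{Proof:} We use the bound $\Psi(x-y)\le Ce^{xy}\Psi(x)$, $x\ge1$, $y\ge0$.

(a) Put $r_u(t)=r(z,z+q(u)t)$ and
\[
\zeta_u(t)=v\bigl(X_0(z+q(u)t)-r_u(t)X_0(z)\bigr)-v^2(1-r_u(t)).
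\]
This field is independent of $X_0(z)$. Its mean and covariance converge uniformly to those of $\chi$, and by (\ref{potter}) its increments have variances at most $C|t-s|^\gamma$. So $\zeta_u$ converges weakly to $\chi$ in $C(T)$, and each exponential moment of $\max_T|\zeta_u|$ is bounded in $u$.

The probability equals $\E\Psi(v-M_u/v)$, where $M_u=\max_T(\zeta_u-g)/r_u$. Since $\min g=0$, we have $|\max_T(\zeta_u-g)|\le\max_T|\zeta_u|$. Also $M_u$ differs from $\max_T(\zeta_u-g)$ by a factor between $1$ and $1/\min_T r_u\to1$. In a Skorokhod representation, therefore, $M_u-\max_T(\chi-g)\to0$ a.s., uniformly in $g$. The claim follows from uniform integrability and $W(g)\geq1$.

(b) Let $Z(s,t)=(X_0(q(u)s)+X_0(q(u)t))/2$ on $\Delta_k\times\Delta_l$, and let $Z_0$ be its value at a point of maximal variance $b^2$. For small $\varepsilon$ we have $b^2\ge1/2$. If $|k-l|\ge2$, then $b^2\le1-cu^{-2}|k-l|^\gamma$ by (\ref{potter}).

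Regression on $Z_0$ gives $\max Z\le|Z_0|+V/u$, where $V/u$ is the maximum of the residual. The variable $V\ge0$ is independent of $Z_0$. By (\ref{potter}) it has bounded exponential moments, as in (a). The probability is thus at most $2\E\Psi((v-V/u)/b)\le C\Psi(v/b)$, which gives the claim. $\square$

\medskip
Apply (a) to the zero profiles on $\Delta_k$, on $\Delta_l$ and on their union. Then (b) yields, for all real $a$,
\begin{equation}\label{double}
\mu\Bigl(\max_{\Delta_k}Y>a,\ \max_{\Delta_l}Y>a\Bigr)\le Ce^{-a}e^{-c|k-l|^\gamma}.
\end{equation}
For a profile $g$ and a positive integer $n$ put
\[
p_k=\max_{\Delta_k}e^{-g},\qquad\Sigma(g)=\sum_kp_k,\qquad W^{(n)}(g)=n^{-d}\sum_{k\in\Z^d}W\bigl(g|_{k+[0,n]^d}\bigr).
\]

\begin{lemma}\label{blocks}
For all profiles $g$ and all $n$,
\[
c\,\Sigma(g)\le W(g)\le C\,\Sigma(g),\qquad|W(g)-W^{(n)}(g)|\le C\,\Sigma(g)/n .
\]
\end{lemma}

\textbf{Proof:} Let $A_k$ be the event that $Y>g$ somewhere in $\Delta_k$. Then $\mu(A_k)\ge p_k$, and by (\ref{double}),
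\begin{equation}\label{pairs}
\mu(A_kA_l)\le C(p_k+p_l)e^{-c|k-l|^\gamma}.
\end{equation}
The case $k=l$ gives the upper bound for $W(g)$. The lower bound follows from the Chung--Erd\H{o}s inequality
\begin{equation}\label{CE}
\mu\Bigl(\bigcup_kA_k\Bigr)\ge\Bigl(\sum_k\mu(A_k)\Bigr)^2\Big/\sum_{k,l}\mu(A_kA_l).
\end{equation}

Group the unit cubes into a lattice of blocks of side $n$, apply the Bonferroni inequalities to the blocks, and average over the $n^d$ positions of the lattice. The single sums average to $W^{(n)}(g)$. The cubes $\Delta_k$ and $\Delta_l$ fall into different blocks for a fraction at most $d|k-l|/n$ of the positions. By (\ref{pairs}) the averaged double sum is at most $C\Sigma(g)/n$. $\square$

\medskip
Taking the zero profile on a large cube, we recover the existence of the Pickands constant
\[
H=\lim_{n\to\infty}n^{-d}W(0|_{[0,n]^d})\in(0,\infty).
\]

\section{Non-homogeneous Gaussian fields}

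An admissible $\sigma$ defines the profiles $g_u(t)=u^2f(q(u)t)$, $t\in S/q(u)$. The next lemma is a version, in terms of the limit field, of Lifshits' reduction of a tail to an exponential moment, \cite{Lifshits}. It serves here as a tool.

\begin{lemma}\label{reduction}
For every admissible $\sigma$ and fixed $\lambda>0$, $G_\sigma(\sqrt\lambda u)\sim W_\lambda(g_u)$ as $u\to\infty$.
\end{lemma}

\textbf{Proof:} Using the pair $(q(u/\sqrt\lambda),\lambda h)$, we reduce the claim to $\lambda=1$. The sets $B_u=\{u^2f\le\log^2u\}$ shrink to zero. We have $u/\sigma\ge u+uf$, and $\Psi(u+a/u)\le e^{-a}\Psi(u)$ for $a\ge0$.

First we discard $S\setminus B_u$. The part of $S$ outside a fixed neighborhood of zero contributes $o(1)$ to $G_\sigma$, by the Borell--TIS inequality. The rest of $S\setminus B_u$ contributes $O(Q(u)e^{-\log^2u})=o(1)$, by Lemma \ref{local}(b) with $k=l$. By Lemma \ref{blocks}, the contribution of $S\setminus B_u$ to $W(g_u)$ is $o(1)$ as well. Both quantities are at least one, so we may replace $S$ by $B_u$.

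By Lemma \ref{local}(b), the excursion events of $\sigma X_0$ over the sets $B_u\cap q(u)\Delta_k$ satisfy (\ref{pairs}), with $\Prob/\Psi(u)$ in place of $\mu$. Consider a block $T$ of side $n$ such that $q(u)T$ meets $B_u$, and let $v$ be the minimum of $u/\sigma$ on the intersection. Uniformly on the intersection and over such blocks,
\[
v(u/\sigma-v)=u^2f-\min_Tg_u+o(1),\qquad\Psi(v)\sim\Psi(u)\exp\bigl(-\min_Tg_u\bigr).
\]
By Lemma \ref{local}(a) and shift invariance, the excursion probability over the block is uniformly equivalent to $W(g_u|_T)\Psi(u)$. The averaged Bonferroni inequalities now give
\[
|G_\sigma(u)-W^{(n)}(g_u)|\le(C/n+o(1))\,\Sigma(g_u).
\]
Apply Lemma \ref{blocks} and let $n\to\infty$. $\square$

\medskip
To bring in the function (\ref{envelope}), put
\[
I(g)=\int_{\R^d}\max_te^{-g(t)-h(x-t)}\,dx .
\]

\begin{lemma}\label{env}
Uniformly over profiles, $I(g)\asymp W(g)$. For every admissible $\sigma$, $Q(u)L_{\hat f}(u^2)\sim I(g_u)$.
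\end{lemma}

\textbf{Proof:} On $\Delta_k$ the integrand of $I(g)$ is at least $cp_k$. Everywhere it is at most $C\sum_kp_ke^{-c|x-k|^\gamma}$. Hence $I(g)\asymp\Sigma(g)\asymp W(g)$. Next,
\[
Q(u)L_{\hat f}(u^2)=\int_{S/q(u)}\max_te^{-g_u(t)-h_u(x-t)}\,dx .
\]
Replacing $h_u$ by $h$ changes the integrand by at most $\sum_kp_k\delta_u(x-k)$. Here $\delta_u(x)\to0$ by Condition \ref{C2}, and $\delta_u(x)\le Ce^{-c|x|^\gamma}$ by (\ref{potter}). So the integral changes by $o(\Sigma(g_u))$.

Extending the integration to $\R^d$ also costs $o(\Sigma(g_u))$. Indeed, the distance from $B_u/q(u)$ to the complement of $S/q(u)$ tends to infinity, and the sum of $p_k$ over the cubes not meeting $B_u/q(u)$ tends to zero. $\square$

\section{Possible tails for a given correlation.}

\subsection{Realization of Laplace transforms.}

\begin{proposition}\label{realize}
Let $L\in\mathcal L$ and $\liminf_{u\to\infty}Q(u)L(u^2)>0$. There is an admissible $\sigma$ such that $HL_f\sim L$ at infinity and $G_\sigma(u)\asymp Q(u)L(u^2)$. If $Q(u)L(u^2)\to\infty$, then $G_\sigma(u)\sim Q(u)L(u^2)$ for this $\sigma$.
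\end{proposition}

\textbf{Proof:} Write $L(\lambda)=H\int e^{-\lambda y}m(dy)$, where $m$ is a measure on $(0,\infty)$. The function $L$ decreases at most polynomially. So its asymptotic behavior is not affected by adding $e^{-1/y}dy$ to $m$, or by changing $m$ away from zero. We may thus assume that $V(y)=m((0,y])$ increases strictly.

The boxes $q(v)[-\frac12,\frac12]^d$ shrink to zero continuously and strictly as $v$ grows. Fix a small $y_*>0$. Define $f$ by requiring that, for $0<y<y_*$, the set $\{f\le y\}$ be the box of this family with volume $V(y)$. Put $f=y_*$ on the rest of $S$. The function $f$ is continuous since $V$ increases strictly, and it vanishes only at zero since $V(0+)=0$. By construction $HL_f\sim L$.

The sets $\{g_u\le y\}$, $y<u^2y_*$, are boxes with sides $b_i=q_i(v)/q_i(u)$. By Potter's bounds, an upper bound for one of the sides gives an upper bound for all of them. Hence for every $n$ and $\eta>0$,
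\begin{equation}\label{box}
\prod_i(b_i+2n)-\prod_i(b_i-2n)_+\le\eta\prod_ib_i+C_{n,\eta}.
\end{equation}
For fixed $\lambda>0$ let $\psi=e^{-\lambda g_u}$. Let $\psi^+(x)$ and $\psi^-(x)$ be the supremum and the infimum of $\psi$ on $x+[-n,n]^d$. Integrate (\ref{box}) against $\lambda e^{-\lambda y}dy$. The levels $y\ge u^2y_*$ are negligible, and we get for large $u$
\begin{equation}\label{sums}
\int(\psi^+-\psi^-)\le\eta\int\psi+C_{n,\eta}+1,\qquad\int\psi=Q(u)L_f(\lambda u^2).
\end{equation}

Take $\lambda=1$. Since $\int\psi\le\Sigma(g_u)\le\int\psi^+$, Lemmas \ref{blocks} and \ref{reduction} give the order of $G_\sigma$. Moreover,
\[
\int\psi^-\le\frac{W^{(n)}(g_u)}{n^{-d}W(0|_{[0,n]^d})}\le\int\psi^+ .
\]
If $\int\psi\to\infty$, both bounds are equivalent to $\int\psi$ by (\ref{sums}). Letting $n\to\infty$ in Lemma \ref{blocks}, we obtain (\ref{statlike}). $\square$

\subsection{Quadratic case.}

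\begin{proposition}\label{quadratic}
If all $\alpha_i=2$, then $G_\sigma(u)\sim HQ(u)L_{\hat f}(u^2)$ for every admissible $\sigma$.
\end{proposition}

\textbf{Proof:} The function $h$ is negative definite and $h(at)=a^2h(t)$. By the L\'evy--Khinchin formula it is a quadratic form. Let $\xi$ be a Gaussian vector with density $H_0e^{-h(x)}$, where $H_0$ is the normalizing constant. The field $h(\xi)-h(\xi-t)$ is distributed as $\chi(t)$. Therefore $W(g)=H_0I(g)$ for every profile. This is Hadwiger's formula for the Wills functional, see \cite{Vitale}, with a weight added.

Zero profiles on large cubes show that $H_0=H$. It remains to apply Lemmas \ref{reduction} and \ref{env}. $\square$

\subsection{Non-quadratic case.}

We need a classical fact on Laplace transforms. The short proof is Phragm\'en's.

\begin{lemma}\label{support}
Let $\nu$ be a difference of two positive measures on a half-line $[y_0,\infty)$, whose Laplace transforms are finite for $\lambda>0$. Put $\tilde\nu(\lambda)=\int e^{-\lambda y}\nu(dy)$. If $|\tilde\nu(\lambda)|\le e^{-\lambda(w-o(1))}$ as $\lambda\to\infty$, then $\nu$ vanishes on $(-\infty,w)$.
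\end{lemma}

\textbf{Proof:} For $x<w$, as $\lambda\to\infty$,
\[
\int\Bigl(1-\exp\bigl(-e^{\lambda(x-y)}\bigr)\Bigr)\nu(dy)=\sum_{j\ge1}\frac{(-1)^{j-1}}{j!}e^{j\lambda x}\tilde\nu(j\lambda)\to0 .
\]
If $x$ is not an atom, the left hand side tends to $\nu((-\infty,x))$ by dominated convergence. $\square$

\begin{proposition}\label{key}
If some $\alpha_i<2$, there is a profile $g\ge1$ such that the function $\lambda\mapsto\lambda^{-D}W_\lambda(g)$ is not completely monotone.
\end{proposition}

\textbf{Proof:} Let $\alpha:=\alpha_1<2$ and suppose the contrary. Adding a constant $a$ to a profile multiplies $W_\lambda$ by $e^{-\lambda a}$. So for every profile, $\lambda^{-D}W_\lambda(g)$ is the Laplace transform of a positive measure on a half-line.

\emph{Step 1. Two parallel slabs.} By homogeneity, for $x>0$,
\[
\min\{h(t):t_1=x\}=c_0x^\alpha,\qquad c_0>0 .
\]
The minimum is attained at $z(x)=(x^\alpha)^Ez(1)$, where $z(1)$ is a minimizer for $x=1$. Let $T=1+\max_{1\le x\le5}|z(x)|$. Define two profiles,
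\begin{align*}
g_1(s)&=\kappa s_1^2 &&\text{on }K_1=[-1,1]^d,\\
g_2(t)&=\kappa(t_1-3)^2 &&\text{on }K_2=[2,4]\times[-T,T]^{d-1},
\end{align*}
and denote the corresponding measures by $m_1$ and $m_2$. For $\theta\in(1/3,2/3)$ and $(x,y)\in[-1,1]\times[2,4]$ put
\[
\Phi_\theta(x,y)=\theta\kappa x^2+(1-\theta)\kappa(y-3)^2+\theta(1-\theta)c_0(y-x)^\alpha .
\]
We fix $\kappa$ so large that every $\Phi_\theta$ has a positive definite Hessian and an interior minimum point $(x_\theta,y_\theta)$. Then $\phi(\theta)=\min\Phi_\theta$ is smooth. The function $\phi(\theta)+c_0\theta^2$ is a minimum of concave functions, so $\phi''<0$. Put
\[
\tau=\phi'(\theta),\qquad w=\phi(\theta)+(1-\theta)\tau .
\]
The derivatives of $w$ and $w-\tau$ in $\theta$ are $(1-\theta)\phi''$ and $-\theta\phi''$, and they do not vanish. Monotone functions are differentiable almost everywhere. We can therefore fix $\theta$ such that the distribution function of $m_1$ has a finite derivative at $w$, and that of $m_2$ has one at $w-\tau$.

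Let $g=\min(g_1,g_2+\tau)$, and let $m$ be its measure. Let $P(\lambda)$ be the $\mu_\lambda$-measure of the event that $Y>\lambda g$ somewhere in $K_1$ and somewhere in $K_2$. Then
\begin{equation}\label{incl}
P(\lambda)=W_\lambda(g_1)+e^{-\lambda\tau}W_\lambda(g_2)-W_\lambda(g).
\end{equation}
For all $s\in K_1$ and $t\in K_2$ we have
\begin{equation}\label{J}
J(s,t):=\theta g(s)+(1-\theta)g(t)+\theta(1-\theta)h(t-s)\ge w .
\end{equation}

\emph{Step 2. Upper bound.} Let $Z(s,t)$ be the centered part of $\theta\chi_\lambda(s)+(1-\theta)\chi_\lambda(t)$, and let $M_i=\max_{K_i}(\chi_\lambda-\lambda g)$. Then
\[
P(\lambda)=\E e^{\min(M_1,M_2)}\le\E e^{\theta M_1+(1-\theta)M_2}=\E\exp\max_{K_1\times K_2}\bigl(Z-\tfrac12\var Z-\lambda J\bigr).
\]
Every bounded centered Gaussian field satisfies $\E\exp\sup(Z-\frac12\var Z)\le\exp\E\sup Z$, see \cite{Vitale}. Hence $P(\lambda)\le e^{-\lambda w+C\sqrt\lambda}$.

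Positivity of $m$ improves this bound. By (\ref{incl}), $\lambda^{-D}P(\lambda)$ is the Laplace transform of $\nu=m_1+m_2(\cdot-\tau)-m$. By Lemma \ref{support}, $\nu$ is carried by $[w,\infty)$. Since $m\ge0$,
\[
\lambda^{-D}P(\lambda)\le\int_{[w,\infty)}e^{-\lambda y}m_1(dy)+e^{-\lambda\tau}\int_{[w-\tau,\infty)}e^{-\lambda y}m_2(dy).
\]
By the choice of $\theta$, both $m_1([w,w+x])$ and $m_2([w-\tau,w-\tau+x])$ are $O(x)$ as $x\downarrow0$. So for large $\lambda$,
\begin{equation}\label{upper}
P(\lambda)\le C\lambda^{D-1}e^{-\lambda w}.
\end{equation}

\emph{Step 3. Lower bound.} Call a pair $(s,t)\in K_1\times K_2$ \emph{good} if
\begin{gather*}
s=k/\lambda^E,\quad t_1=j\lambda^{-1/\alpha},\qquad k\in\Z^d,\ j\in\Z,\\
|s_1-x_\theta|\le\lambda^{-1/2},\quad|t_1-y_\theta|\le\lambda^{-1/2},\quad t=s+z(t_1-s_1).
\end{gather*}
A good pair is determined by $(k,j)$. The number of good pairs has order $\lambda^{D-1/2}\lambda^{1/\alpha-1/2}$.

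Fix a good pair and put
\[
\ell=h(t-s)=c_0(t_1-s_1)^\alpha\asymp1,\qquad\delta=g(t)-g(s)-(1-2\theta)\ell .
\]
The quantity $\delta$ is a smooth function of $(s_1,t_1)$. It vanishes at $(x_\theta,y_\theta)$, because $\tau=\phi'(\theta)$ is the partial derivative of $\Phi_\theta$ in $\theta$ at that point. Also $J(s,t)-w=\Phi_\theta(s_1,t_1)-\min\Phi_\theta$. Hence, uniformly over good pairs,
\begin{equation}\label{good}
\delta=O(\lambda^{-1/2}),\qquad J(s,t)\le w+C/\lambda .
\end{equation}
Put $U=Y-\lambda g$ and $A_{s,t}=\{0<U(s)<1,\ 0<U(t)<1\}$. Given $Y(s)$, the increment $Y(t)-Y(s)$ is normal with mean $-\lambda\ell$ and variance $2\lambda\ell$. The identity
\[
g(s)+\frac{(g(t)-g(s)+\ell)^2}{4\ell}=J(s,t)+\frac{\delta^2}{4\ell}
\]
and (\ref{good}) show that
\begin{equation}\label{one}
\mu_\lambda(A_{s,t})\asymp\lambda^{-1/2}e^{-\lambda w}.
\end{equation}

Now take any $s'\in K_1$, put $\rho=\lambda h(s'-s)$, and condition on values $U(s),U(t)\in(0,1)$. The regression coefficient of $Y(s')-Y(s)$ on $Y(t)-Y(s)$ is
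\[
\beta=\frac{h(s'-s)+\ell-h(t-s')}{2\ell},\qquad|\beta|\le\sqrt{h(s'-s)/\ell}.
\]
By (\ref{good}), $Y(t)-Y(s)+\lambda\ell=2(1-\theta)\lambda\ell+O(\sqrt\lambda)$. So the conditional mean of $U(s')-U(s)$ equals
\begin{align*}
&-\rho+2(1-\theta)\lambda\ell\beta-\lambda(g(s')-g(s))+O(\sqrt\rho)\\
&\qquad=-\theta\rho-\frac\lambda\theta\bigl(J(s',t)-J(s,t)\bigr)+O(\sqrt\rho).
\end{align*}
By (\ref{J}) and (\ref{good}), this is at most $-\theta\rho+C\sqrt\rho+C$. The conditional variance is at most $2\rho$. Thus the conditional probability of $U(s')>0$ is at most $Ce^{-c\rho}$.

The same argument, with the slabs interchanged and $1-\theta$ in place of $\theta$, applies to $t'\in K_2$. If $(s',t')$ is a good pair with indices $(k',j')$, then $\lambda h(s'-s)=h(k'-k)$ and $\lambda h(t'-t)\ge c_0|j'-j|^\alpha$. Taking the geometric mean of the two bounds, we get
\[
\mu_\lambda(A_{s,t}A_{s',t'})\le C\mu_\lambda(A_{s,t})\exp\bigl(-c|k'-k|^\gamma-c|j'-j|^\alpha\bigr).
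\]
The last factor has a bounded sum over $(k',j')$. By (\ref{CE}) and (\ref{one}),
\[
P(\lambda)\ge c\sum_{\text{good pairs}}\mu_\lambda(A_{s,t})\ge c'\lambda^{D+1/\alpha-3/2}e^{-\lambda w}.
\]
Since $1/\alpha>1/2$, this contradicts (\ref{upper}). $\square$

\medskip
We now insert many small copies of this profile into a variance.

\begin{proposition}\label{counter}
Let some $\alpha_i<2$. Let $L\in\mathcal L$ satisfy $Q(u)L(u^2)\to\infty$, and $L(\lambda)=O(L(2\lambda))$ as $\lambda\to\infty$. Then there is an admissible $\sigma$ such that $G_\sigma(u)\asymp Q(u)L(u^2)$,
\begin{equation}\label{h1}
u^2\bigl(1-\sigma^2(q(u)t)\bigr)\to0\quad\text{for every }t,
\end{equation}
and $G_\sigma(u)\sim Q(u)L^*(u^2)$ holds for no completely monotone function $L^*$.
\end{proposition}

\textbf{Proof:} Take $g$ from Proposition \ref{key}. Put $K=\{g<\infty\}$ and $F(\lambda)=\lambda^{-D}W_\lambda(g)$. Complete monotonicity is equivalent to the alternation of signs of all finite differences, \cite[Chapter 4]{SSV}. So there are a finite set $\Lambda\subset(0,\infty)$ and $\eta>0$ such that no completely monotone function is within $3\eta$ of $F$ on $\Lambda$.

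\emph{Step 1. A periodic profile.} We claim that there are $N$ and a continuous $N\Z^d$-periodic function $\bar g\ge1$ with the following property. For every finite union $U$ of the period cubes $Nk+[-N/2,N/2]^d$,
\begin{equation}\label{period}
\Bigl|\frac{\lambda^{-D}W_\lambda(\bar g|_U)}{N^{-d}|U|}-F(\lambda)\Bigr|\le\eta,\qquad\lambda\in\Lambda .
\end{equation}
For large $N$ take a continuous periodic extension $g^\circ\ge1$ of $g$ from $K$, and put $\bar g=g^\circ+A\dist(\cdot,K+N\Z^d)$.

For the lower estimate keep only the translates of $K$ and apply the Bonferroni inequality. By (\ref{double}), the double sum per period tends to zero as $N\to\infty$, uniformly in $U$ and $A$. Fix $N$ accordingly. For the upper estimate use subadditivity over the period cubes. On one cube, $W_\lambda$ decreases to $W_\lambda(g)$ as $A\to\infty$. This proves (\ref{period}) for large $A$.

\emph{Step 2. The variance.} Choose $u_j\to\infty$ with $u_{j+1}/u_j\to\infty$ and $L(u_{j+1}^2)/L(u_j^2)\to0$, so that no $u_j^{-2}$ is an atom of the measure of $L$. For a constant $B$ to be chosen, put
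\[
L_1(\lambda)=L(\lambda)+B\sum_jL(u_j^2)e^{-\lambda/u_j^2}.
\]
By assumption, $L(a)\le C(b/a)^CL(b)$ for $1\le a\le b$. Use this for the terms with $u_j^2<\lambda$, and the geometric decrease of $L(u_j^2)$ for the other terms. It follows that $L_1\asymp L$ at infinity and that, for fixed $\lambda$,
\begin{equation}\label{L1}
L_1(\lambda u_j^2)=L(\lambda u_j^2)+(Be^{-\lambda}+o(1))L(u_j^2),\qquad j\to\infty .
\end{equation}

Let $f_0$ be the function constructed for $L_1$ in Proposition \ref{realize}. For large $j$ consider the rescaled plateau
\[
\Pi_j=\{t:f_0(q(u_j)t)=u_j^{-2}\},\qquad|\Pi_j|=BH^{-1}Q(u_j)L(u_j^2)\to\infty .
\]
It is the region between two concentric boxes. The outer box has volume at most $eQ(u_j)L_{f_0}(u_j^2)=O(|\Pi_j|)$. By (\ref{box}), the points within any fixed distance of $\partial\Pi_j$ have volume $o(|\Pi_j|)$. Let $U_j$ be the union of the period cubes at distance at least one from the complement of $\Pi_j$. Then $|U_j|\sim|\Pi_j|$.

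For all large $j$ set
\[
f(q(u_j)t)=u_j^{-2}\Bigl(1+(\bar g(t)-1)\bigl(1-\dist(t,U_j)\bigr)_+\Bigr),\qquad t\in\Pi_j,
\]
and let $f=f_0$ elsewhere. This function is continuous, $f_0\le f\le Cf_0$, and $f<1/2$. So it defines an admissible $\sigma$. By Lemmas \ref{blocks}, \ref{reduction} and Proposition \ref{realize},
\[
cQ(u)L_{f_0}(Cu^2)\le G_\sigma(u)\le CQ(u)L_{f_0}(u^2)
\]
for large $u$, and both bounds have order $Q(u)L(u^2)$.

To check (\ref{h1}), write $V(y)=|\{f_0\le y\}|$. We have $L_{f_0}(2\lambda)\le V(a/\lambda)+e^{-a}L_{f_0}(\lambda)$. For a large fixed $a$ this gives $V(a/\lambda)\ge cL(\lambda)$. Hence $Q(u)V(yu^{-2})\to\infty$ for every $y>0$. Thus all sides of the box $\{t:u^2f_0(q(u)t)\le y\}$ tend to infinity, which proves (\ref{h1}).

\emph{Step 3. The tail at the levels $\sqrt\lambda u_j$.} Let $\lambda\in\Lambda$. Since $g_{u_j}=\bar g$ on $U_j$, subadditivity and Lemma \ref{blocks} give
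\[
0\le W_\lambda(g_{u_j})-W_\lambda(\bar g|_{U_j})\le C_\lambda{\sum_k}'\max_{\Delta_k}\psi,\qquad\psi(t)=e^{-\lambda u_j^2f_0(q(u_j)t)} .
\]
The sum is taken over the unit cubes not contained in $U_j$. The omitted cubes have total volume $(1+o(1))|\Pi_j|$, and $\psi=e^{-\lambda}$ on them. By (\ref{sums}) and (\ref{L1}),
\begin{align*}
{\sum_k}'\max_{\Delta_k}\psi&\le(1+o(1))H^{-1}Q(u_j)L_1(\lambda u_j^2)-(1+o(1))e^{-\lambda}|\Pi_j|\\
&=H^{-1}Q(u_j)L(\lambda u_j^2)+o(|\Pi_j|)\le(C_\lambda'/B+o(1))|\Pi_j| .
\end{align*}
The constants $C_\lambda$, $C'_\lambda$ and $N$ do not depend on $B$. Fix $B$ large enough and put $a_j=N^{-d}|U_j|/Q(u_j)$. By Lemma \ref{reduction}, (\ref{period}) and $Q(\sqrt\lambda u_j)\sim\lambda^DQ(u_j)$,
\[
\limsup_{j\to\infty}\Bigl|\frac{G_\sigma(\sqrt\lambda u_j)}{a_jQ(\sqrt\lambda u_j)}-F(\lambda)\Bigr|\le2\eta,\qquad\lambda\in\Lambda .
\]
Suppose $G_\sigma(u)\sim Q(u)L^*(u^2)$ with $L^*$ completely monotone. Then for large $j$ the completely monotone function $\lambda\mapsto L^*(\lambda u_j^2)/a_j$ is within $3\eta$ of $F$ on $\Lambda$. This is a contradiction. $\square$

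\subsection{Main result}

\begin{theorem}\label{main}
Let $X_0$ satisfy Conditions \ref{C1} and \ref{C2}, and let $\sigma$ run over the admissible functions. As $u\to\infty$, the following holds.
\begin{enumerate}
\item For every $\sigma$, $G_\sigma(u)\asymp Q(u)L_{\hat f}(u^2)$. The lower and upper limits of the ratio lie between positive constants which depend only on $h$.
\item A positive function $G$ has the order of some $G_\sigma$ if and only if $\liminf G(u)>0$ and $G(u)\asymp Q(u)L(u^2)$ for some $L\in\mathcal L$. If $L\in\mathcal L$ and $Q(u)L(u^2)\to\infty$, then this function is equivalent to some $G_\sigma$.
\item If all $\alpha_i=2$, then $G_\sigma(u)\sim HQ(u)L_{\hat f}(u^2)$ for every $\sigma$. In this case a function $G(u)\to\infty$ is equivalent to some $G_\sigma$ if and only if $G(u)\sim Q(u)L(u^2)$ for some $L\in\mathcal L$.
\item If some $\alpha_i<2$, then for every $a\in(0,2D)$ there is $\sigma$ with $G_\sigma(u)\asymp u^a$ such that $G_\sigma(u)/Q(u)$ is equivalent to no completely monotone function of $u^2$.
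\end{enumerate}
\end{theorem}

\textbf{Proof:} The first assertion follows from Lemmas \ref{reduction} and \ref{env}; the comparison of $I$ with $W$ involves only $h$. We have $G_\sigma\ge1$, and $L_{\hat f}\in\mathcal L$ because $\hat f$ is positive outside zero. Together with Proposition \ref{realize} this gives the second assertion. The third then follows from Proposition \ref{quadratic}.

For the last one, note that $\lambda^{a/2}/Q(\sqrt\lambda)$ varies regularly with a negative index. By Karamata's theorem, \cite[Theorems 1.5.3 and 1.7.1$'$]{BGT}, it is equivalent to some $L\in\mathcal L$. Proposition \ref{counter} applies to this $L$. $\square$

\section{Examples and discussion.}

\subsection{Example 1. Possible and impossible orders.}

By Karamata's theorem, as in the last proof, every regularly varying $G(u)\to\infty$ of index less than $2D$ is equivalent to some $G_\sigma$. However, it is not enough for $G$ to lie between $1$ and $Q$. Take
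\[
G(u)=u^{a+b\sin\log\log u},\qquad0<b<a,\quad a+b<2D<a+b\sqrt2 .
\]
Then $G\to\infty$ and $G/Q\to0$. The derivative of $\log G$ with respect to $\log u$ stays close to $a+b\sqrt2$ on arbitrarily long intervals of $\log u$. There $G/Q$ grows by unbounded factors. So $G/Q$ does not have the order of a decreasing function, and no variance produces a tail of this order.

\subsection{Example 2. Three cases in one integral.}

Let $d=1$, $1-r(t)\sim t^2$ and $f(t)\sim b|t|^\beta$. As $t\to0$, the function $\hat f(t)$ is equivalent to $b|t|^\beta$ if $\beta>2$, to $bt^2/(1+b)$ if $\beta=2$, and to $t^2$ if $\beta<2$. The single formula $G_\sigma(u)\sim\pi^{-1/2}uL_{\hat f}(u^2)$ gives, in this order, the stationary like asymptotics, the Piterbarg constant $\sqrt{1+1/b}$, and Talagrand's limit $1$.

\subsection{Example 3. Ornstein--Uhlenbeck correlation.}

The proof of Proposition \ref{key} does not single out a profile. For $d=1$ and $h(t)=|t|$ one can take the tent $g(t)=2-|t|/2$, $|t|\le1$. Let $M$ and $M'$ be independent copies of $\max_{[0,\lambda]}(\sqrt2B(t)-t/2)$, where $B$ is a Brownian motion. Then
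\[
e^{2\lambda}W_\lambda(g)=2\E e^M-P(\lambda),\qquad P(\lambda)=\E e^{\min(M,M')}.
\]
For $x>0$,
\[
\Prob(M>x)=\Psi\Bigl(\frac{x+\lambda/2}{\sqrt{2\lambda}}\Bigr)+e^{-x/2}\Psi\Bigl(\frac{x-\lambda/2}{\sqrt{2\lambda}}\Bigr),
\]
and integration gives
\[
\E e^M=3e^{\lambda/2}\bigl(1-\Psi(3\sqrt{\lambda/8})\bigr)-1+\Psi(\sqrt{\lambda/8}).
\]
Each $\Psi(c\sqrt\lambda)$, $c>0$, is the Laplace transform of a finite measure. So $\lambda^{-1}\E e^M$ is the Laplace transform of a bounded function. Also $P(\lambda)\le(\E e^{M/2})^2=O(\lambda^2)$.

If $\lambda^{-1}W_\lambda(g)$ were completely monotone, Lemma \ref{support} would give $P(\lambda)=O(1)$, exactly as in (\ref{upper}). But $\Prob(M>x)\ge e^{-x/2}/2$ for $x\le\lambda/2$, so $P(\lambda)\ge\lambda/8$.

\subsection{On the stationary like case.}

Relation (\ref{h1}) is the condition $h_1\equiv0$ which defines the stationary like case in \cite{KP}. Proposition \ref{counter} shows that, with local stationarity understood as in Condition \ref{C1}, this relation alone does not imply (\ref{statlike}). The proof of \cite[Proposition 3]{KP} also needs the upper and lower integral sums for $L_f$ to be equivalent. For the variances of Proposition \ref{realize} with $Q(u)L(u^2)\to\infty$, this is provided by (\ref{sums}). When some $\alpha_i<2$, the formula cannot in general be restored by putting another function in place of $f$.

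Two finer questions are not settled here. We do not describe the possible tails up to asymptotic equivalence when some $\alpha_i<2$; among the tails with $G_\sigma\to\infty$ we only show that they form a strictly larger class than the Laplace one. Nor do we determine which functions that do not tend to infinity occur up to equivalence, even when all $\alpha_i=2$.

\end{document}
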